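\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmq}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cC}{\mathcal C}

\title{Weak FARIMA models for nonlinear long memory series:\\
an obstruction to mixing, and root-$n$ inference without it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak FARIMA models are meant to give a linear description of nonlinear long memory series. Their least squares theory assumes that the linear innovations are strongly mixing. We show that this assumption constrains the marginal law of the series. If the innovations obey the central limit theorem and mix at rate $h^{-\beta}$, then the characteristic function of the series decays with every exponent below $2\beta/(1-2d)$, and this threshold is sharp. Counts and squared returns are thus outside the existing theory. We then develop inference for a class that contains such series: unknown functions of a latent Gaussian process and of an independent noise, with a finite fourth moment. In this class least squares may converge no faster than $n^{1/2-d}$. We construct a self-normalized estimator which is root-$n$ consistent for the memory parameter and all the ARMA coefficients, whatever the function, its Hermite rank and $d\in\,]0,1/2[$. Its $t$-ratios have a Student limit.
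\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 62M10; secondary 60G10, 60F05.\\
\emph{Keywords:} Weak FARIMA models; Strong mixing; Gaussian subordination; Self-normalization; Minimum distance; Borel summation.

\section{Introduction}

Many series with long memory are visibly nonlinear. Squared returns and durations are nonnegative, and numbers of transactions are integers (see the survey \cite{DHHS}). It is nevertheless common to fit them with a FARIMA$(p,d_0,q)$ model
\begin{equation}\label{model}
a(L)(1-L)^{d_0}(X_t-\E X_t)=b(L)\epsilon_t,\qquad 0<d_0<1/2,
\end{equation}
where $L$ is the lag operator, $a(z)=1-\sum_{i=1}^pa_iz^i$ and $b(z)=1-\sum_{i=1}^qb_iz^i$. The representation is called strong if the $\epsilon_t$ are iid, semi-strong if they are martingale differences, and weak if they are merely uncorrelated. A weak representation specifies the spectral density and nothing else. One would therefore like to estimate its parameters, at the usual rate and with valid confidence regions, without modelling the nonlinearity.

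Boubacar Ma\"{\i}nassara, Esstafa and Saussereau \cite{BES} took up this programme. They proved that the least squares estimator (LSE) is asymptotically normal when $(\epsilon_t)$ is strongly mixing at a polynomial rate, built self-normalized confidence regions, and applied them to squared stock returns. A one-step version is studied in \cite{BBES}, and the Whittle estimator is treated under other short-range dependence conditions in \cite{Shao}. For a nonlinear series, however, $\epsilon_t$ is not a primitive of the model. It is a filter of the whole past with slowly decaying weights, and it is not clear which nonlinear series have mixing innovations.

Another line of work starts from a function of a Gaussian process. Giraitis and Taqqu \cite{GT} discovered that the Whittle estimator then typically converges at the rate $n^{1/2-d_0}$, even though the spectral density is correctly specified, and that its limit need not be Gaussian. Bai and Taqqu \cite{BT18} stress that an arbitrarily small nonlinearity can cause this loss. Semiparametric estimators of $d_0$ remain consistent, at rates slower than $\sqrt n$ \cite{DGH,CRTT}. For volatility and duration models of a specified form, Chen and Deo \cite{CD} found special moment conditions that converge at the rate $\sqrt n$. We know of no estimator of the parameters of \eqref{model} that has been shown to reach this rate when the function is unknown.

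This paper makes two contributions. The first is to determine what mixing of the innovations imposes on the observations. It forces the marginal law to be smooth (Theorem \ref{smooth}), to a degree that cannot be improved (Theorem \ref{sharp}). Under the mixing assumption of \cite{BES}, the variable $X_t$ has a density of class $C^{29}$ on the real line. The theorems that use this assumption thus apply neither to counts nor to squared returns.

The second contribution, Theorem \ref{main}, shows that the slow rate found in \cite{GT} can be avoided. Let $X_t=G(Z_t,\eta_t)$, where $Z$ is Gaussian, $\eta$ is iid, and the function $G$ is unknown and only measurable. A single data-driven procedure estimates $d_0$ and all the ARMA coefficients at the rate $\sqrt n$, and gives asymptotically exact confidence regions of that size. The slow fluctuations of the sample variogram lie in a space of finite dimension, and self-normalization removes them automatically. The main difficulty is to prove that, for every $G$, no change of the FARIMA parameters is removed with them.

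The ingredients of the procedure are classical. Minimum distance estimation of FARIMA models is due to \cite{TSB}. Self-normalization is used in \cite{Lob,BES}. The Student law arises as in Rao's growth curve model \cite{Rao}, in the method of control variates \cite{LW} and in fixed-smoothing GMM \cite{HS}, all of which concern independent or weakly dependent data.

Section \ref{sec2} deals with the marginal law and Section \ref{sec3} with estimation. Section \ref{sec4} gives examples and Section \ref{sec5} concludes. All proofs are in Section \ref{sec6}. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive constants that may change from one occurrence to the next.

\section{FARIMA processes with mixing errors}\label{sec2}

\subsection{Notations and assumptions}

Put $\kappa=p+q+1$. We call $\theta=(a_1,\dots,a_p,b_1,\dots,b_q,d)'\in\R^\kappa$ admissible if $0<d<1/2$ and if $a$ and $b$ do not vanish on the closed unit disk. For such a $\theta$, let
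\[
f_\theta(\lambda)=|2\sin(\lambda/2)|^{-2d}R_\theta(\cos\lambda),\qquad
R_\theta(\cos\lambda)=\frac{|b(e^{\ii\lambda})|^2}{2\pi|a(e^{\ii\lambda})|^2}.
\]
The function $R_\theta$ is rational.
\begin{itemize}
\item[\bf(A0):] The process $X$ is strictly stationary with spectral density $\sigma_0^2f_{\theta_0}$, where $\sigma_0>0$ and $\theta_0$ is admissible.
\end{itemize}
This amounts to \eqref{model} with a strictly stationary weak white noise of variance $\sigma_0^2$. The strong mixing coefficient $\alpha_\epsilon(h)$ is the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $A\in\sigma(\epsilon_t,t\le0)$ and $B\in\sigma(\epsilon_t,t\ge h)$. The hypothesis under examination is the following.
\begin{itemize}
\item[\bf(M):] We have $\alpha_\epsilon(h)\to0$, and $n^{-1/2}\sum_{t=1}^n\epsilon_t$ converges in law to $\mathcal N(0,\sigma_0^2)$.
\end{itemize}
By Ibragimov's theorem, {\bf(M)} holds as soon as $\E|\epsilon_0|^{2+\delta}<\infty$ and $\sum_h\alpha_\epsilon(h)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$.

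\subsection{Mixing rate and marginal law}

\begin{thm}[Smoothing]\label{smooth}
Assume {\bf(A0)} and {\bf(M)}, and let $\varphi_X(u)=\E e^{\ii uX_0}$.
\begin{enumerate}
\item[(i)] We have $\varphi_X(u)\to0$ as $|u|\to\infty$. In particular the law of $X_0$ has no atom.
\item[(ii)] If $\alpha_\epsilon(h)=O(h^{-\beta})$ and $0<s<2\beta/(1-2d_0)$, then $\varphi_X(u)=O(|u|^{-s})$. If in addition $X_0\ge0$, then $\PP(X_0\le x)=O(x^s)$ as $x\downarrow0$.
\end{enumerate}
\end{thm}

The proof is in Subsection \ref{p1}. Nothing is assumed about the regularity of the law of $\epsilon_0$. The result is false for $d_0=0$, as iid counts show.

\begin{thm}[Sharpness]\label{sharp}
Let $\theta_0$ be admissible, $\beta>0$ and $s>2\beta/(1-2d_0)$. There is a process with values in $[0,2]$ which satisfies {\bf(A0)} for some $\sigma_0$, satisfies {\bf(M)} with $\alpha_\epsilon(h)=O(h^{-\beta})$, and has $\PP(X_0\le x)\ge cx^s$ for $0<x\le1$. Its innovations are bounded martingale differences.
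\end{thm}

The proof is in Subsection \ref{p2}. The bound on $\PP(X_0\le x)$ in Theorem \ref{smooth} is deduced from the bound on $\varphi_X$, so the threshold is sharp for both.

\begin{rmq}\label{r1}
Asymptotic normality is proved in \cite{BES} under their Assumption (A4) with $\tau=4$. That assumption implies {\bf(M)} and $\sum_hh^2\alpha_\epsilon(h)^{1/5}<\infty$, hence $\alpha_\epsilon(h)=O(h^{-15})$. Theorem \ref{smooth} then applies with some $s>30$. So $X_0$ has a density of class $C^{29}$, and $\PP(X_0\le x)=O(x^{30})$ if $X_0\ge0$. But the square of a return whose density is bounded below near zero has $\PP(X_0\le x)\ge c\sqrt x$.

Ibragimov's weaker condition does not help. It gives $\beta=1$ and $s>2$, which still excludes squared returns, absolute returns and exponential durations. Counts are excluded by {\bf(M)} at any rate. These statements concern strong mixing only, and not conditions on cumulants alone.
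\end{rmq}

\section{Estimation without mixing}\label{sec3}

\subsection{The model and the failure of least squares}

We now drop {\bf(M)} and work under two other assumptions. The first is the usual identifiability condition.
\begin{itemize}
\item[\bf(A1):] The parameter $\theta_0$ is interior to a compact set $\Theta$ of admissible values. Its polynomials $a$ and $b$ have no common root, and $a_p\neq0$ or $b_q\neq0$ (with $a_0=b_0=1$).
\item[\bf(A2):] We have $X_t=G(Z_t,\eta_t)$ with $G$ measurable and $\E X_0^4<\infty$. The process $Z$ is stationary, standard Gaussian, and its autocorrelation $\rho(h)$ tends to zero and is nonnegative for large $h$. The $\eta_t$ are iid $\mathcal N(0,1)$ and independent of $Z$.
\end{itemize}
Neither $G$ nor $\rho$ is known. Normality of $\eta_t$ is no restriction, since any other law can be absorbed in $G$. The function $G$ may also ignore $\eta_t$.

Here is a first example, available for every admissible $\theta_0$. Let $r(h)$ be the autocorrelation associated with $f_{\theta_0}$. As $f_{\theta_0}$ is bounded below, the values $\rho(h)=r(h)/(1-2\delta^2)$, $h\ne0$, define an autocorrelation when $\delta>0$ is small. Then
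\begin{equation}\label{ex}
X_t=\sqrt{1-2\delta^2}\,Z_t+\delta(1+Z_t)\eta_t
\end{equation}
satisfies {\bf(A0)} and {\bf(A2)}. However small $\delta$ is, the phenomenon of \cite{GT} affects the LSE.

\begin{prop}\label{lse}
In \eqref{ex}, let $p=q=0$. Let $\tilde d_n$ be the LSE of \cite{BES} over $[d_1,d_2]$, where $0<d_1<d_0<d_2<1/2$. Then
\[
\lim_{x\downarrow0}\ \limsup_{n\to\infty}\ \PP\big(n^{1/2-d_0}|\tilde d_n-d_0|\le x\big)=0 .
\]
\end{prop}

The proof is in Subsection \ref{p3}.

\subsection{A self-normalized estimator and its confidence regions}

Fix an integer $\nu\ge\kappa+1$, which will be the number of degrees of freedom. For a number of lags $H\ge2\kappa$, define vectors $Y_t$ and $v(\theta)$ of $\R^H$ by
\[
Y_t(h)=\tfrac12(X_t-X_{t-h})^2,\qquad
v_h(\theta)=\int_{-\pi}^{\pi}(1-\cos h\lambda)f_\theta(\lambda)\,d\lambda,\qquad 1\le h\le H .
\]
Thus $\E Y_t=\mu_0:=\sigma_0^2v(\theta_0)$, whatever the mean of $X$. Let $\dot v(\theta)$ be the $H\times\kappa$ Jacobian of $v$.

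Put $M=H+\nu-\kappa$ and $N=\lfloor(n-H)/M\rfloor$. Split $\{H+1,\dots,H+MN\}$ into consecutive blocks $\mathcal I_1,\dots,\mathcal I_M$ of length $N$, and set
\[
\bar Y_i=\frac1N\sum_{t\in\mathcal I_i}Y_t,\qquad \bar Y=\frac1M\sum_{i=1}^M\bar Y_i,\qquad
S=\sum_{i=1}^M(\bar Y_i-\bar Y)(\bar Y_i-\bar Y)' .
\]
Let $(\hat\theta_H,\hat\sigma_H^2)$ minimize
\begin{equation}\label{crit}
Q(\theta,\sigma^2)=M\{\bar Y-\sigma^2v(\theta)\}'S^{-1}\{\bar Y-\sigma^2v(\theta)\}
\end{equation}
over $\Theta\times[0,\infty[$, and let $\hat Q$ be the minimum. With $\hat J=(\hat\sigma_H^2\dot v(\hat\theta_H),v(\hat\theta_H))$, let $\hat V_H$ be the upper left $\kappa\times\kappa$ block of
\[
\frac{1+\hat Q}{M\nu}\,(\hat J'S^{-1}\hat J)^{-1}.
\]
Finally, let $\hat H$ be the smallest $H\in[2\kappa,\sqrt n]$ for which these quantities exist and
\begin{equation}\label{rule}
n\operatorname{tr}\hat V_H\le\sqrt{\log n}.
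\end{equation}
We put $\hat\theta_n=\hat\theta_{\hat H}$ and $\hat V_n=\hat V_{\hat H}$, with any convention if there is no such $H$.

\begin{thm}[Root-$n$ inference]\label{main}
Assume {\bf(A0)}--{\bf(A2)}. There is an integer $H_0$ such that $\PP(\hat H=H_0)\to1$. The sequence $\sqrt n(\hat\theta_n-\theta_0)$ converges in law to a mixture of centered normal laws, and $n\hat V_n$ converges in law to an almost surely positive definite matrix. For every $w\in\R^\kappa\setminus\{0\}$,
\[
\frac{w'(\hat\theta_n-\theta_0)}{(w'\hat V_nw)^{1/2}}\xrightarrow{\text{in law}}t_\nu,
\qquad
\frac{\nu-\kappa+1}{\nu\kappa}(\hat\theta_n-\theta_0)'\hat V_n^{-1}(\hat\theta_n-\theta_0)
\xrightarrow{\text{in law}}F_{\kappa,\nu-\kappa+1},
\]
where $t$ and $F$ denote the Student and Fisher laws.
\end{thm}

The proof is in Subsection \ref{p4}. In particular $\hat\theta_n(i)\pm t_{\nu,1-\alpha/2}\hat V_n(i,i)^{1/2}$ is a confidence interval for $\theta_0(i)$ of asymptotic level $1-\alpha$ and of length $O_\PP(n^{-1/2})$. The rate is optimal, because the model contains the locally asymptotically normal Gaussian FARIMA family \cite{HTSC}.

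\begin{rmq}
The same procedure is valid in the setting of \cite{BES}. Replace {\bf(A2)} by their Assumption (A4) with $\tau=4$, and suppose that the long-run covariance matrix of $Y_t$ is nonsingular for $H=2\kappa$. The increments $X_t-X_{t-h}$ are absolutely summable filters of $\epsilon$. Summability of the fourth cumulants bounds $N^{-1}\mathrm{Var}(\sum_{t\le N}\epsilon_t\epsilon_{t-l})$ uniformly in $l$ and $N$, so the filters can be truncated. By the invariance principle of \cite{Herr}, the vectors $\sqrt N(\bar Y_i-\mu_0)$ then have iid normal limits. The last part of Subsection \ref{p4} applies with $\cC=\{0\}$, and Theorem \ref{main} holds with $H_0=2\kappa$.
\end{rmq}

\section{Illustrations}\label{sec4}

We check that {\bf(A0)} and {\bf(A2)} hold together for series excluded by Remark \ref{r1}. Let $r$ be the FARIMA$(0,d_0,0)$ autocorrelation. The ratio $r(h+1)/r(h)=(h+d_0)/(h+1-d_0)$ increases, so $r$ is strictly log-convex. For $A>0$, the sequence $g(h)=\log\{1+Ar(h)\}$ is therefore strictly convex, and it tends to zero. We shall lower $g(0)$ while keeping $g(0)+g(2)\ge2g(1)$. By P\'olya's criterion, $\rho=g/g(0)$ is then an autocorrelation. The process $\Lambda_t=\exp\{\sqrt{g(0)}Z_t-g(0)/2\}$ has mean one and autocovariance $Ar(h)$ at all lags $h\ge1$.

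\paragraph{Counts.} Given $Z$, let the $X_t$ be independent Poisson variables with means $\lambda\Lambda_t$. Take $g(0)=\log(1+A-1/\lambda)$, which is allowed for large $\lambda$. Then $X$ has autocovariance $\lambda^2Ar(h)$ for all $h\ge0$. This works for every $d_0\in\,]0,1/2[$.

\paragraph{Squared returns.} Let $X_t=\Lambda_t\eta_t^2$ be the square of a long memory stochastic volatility process, with $g(0)=\log\{(1+A)/3\}$. This choice is allowed for large $A$ if $r(2)>3r(1)^2$, which holds for $d_0\le1/6$. Then $X$ has autocovariance $Ar(h)$ for all $h\ge0$.

\medskip
Both series have an exact weak FARIMA representation. Both violate the mixing assumption of \cite{BES}, and Theorem \ref{main} applies to both.

\section{Conclusion}\label{sec5}

Under long memory, mixing of the linear innovations is a strong restriction on the observed series. It is not needed for parametric rates and pivotal inference, which remain available for an arbitrary noisy function of a Gaussian process.

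Theorem \ref{main} is pointwise in $G$, and it uses the correct specification of the spectral density in an essential way. We make no claim of efficiency and have not studied finite samples. The endpoint $s=2\beta/(1-2d_0)$, and series driven by several latent long memory factors, remain open.

\section{Proofs}\label{sec6}

We write $d$ for $d_0$ when no confusion is possible.

\subsection{Preliminary results}

We have $X_t-\E X_t=\sum_{j\ge0}\psi_j\epsilon_{t-j}$, where $\sum_j\psi_jz^j=(1-z)^{-d}b(z)/a(z)$. The standard estimates for this series and for its product with $1-z$ are
\begin{equation}\label{psi}
\psi_0=1,\qquad \psi_j\sim cj^{d-1},\qquad |\psi_{j+1}-\psi_j|\le Cj^{d-2}.
\end{equation}
Let $\gamma_\theta$ be the autocovariance associated with $f_\theta$. A dot on $\gamma$, $f$, $R$, $a$ or $b$ denotes the derivative at $\theta_0$ in a direction $u\in\R^\kappa$. The last coordinate of $u$ is written $u_d$.

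\begin{lem}\label{cov}
Let $B_\theta(t)=2\sin(\pi d)\{2\sinh(t/2)\}^{-2d}R_\theta(\cosh t)$. For a small $t_0>0$,
\begin{equation}\label{lap}
\gamma_\theta(h)=\int_0^{t_0}e^{-ht}B_\theta(t)\,dt+O(e^{-ht_0}),
\end{equation}
and this relation can be differentiated at $\theta_0$. In particular $\gamma_{\theta_0}(h)\sim ch^{2d-1}$, its increments are $O(h^{2d-2})$, and $\dot\gamma(h)=\gamma_{\theta_0}(h)\{2u_d\log h+O(1)\}$.
\end{lem}

\begin{proof}
In $\int_0^{2\pi}e^{\ii h\lambda}\{2\sin(\lambda/2)\}^{-2d}R_\theta(\cos\lambda)\,d\lambda$, replace the segment by the other three sides of a rectangle of height $t_0$ that contains no pole. The vertical sides give the integral in \eqref{lap}, since $\ii(e^{-\ii\pi d}-e^{\ii\pi d})=2\sin(\pi d)$. The top side and its derivative in $\theta$ are $O(e^{-ht_0})$. The remaining assertions follow from the behaviour of $B_\theta$ and of its derivative at $t=0$.
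\end{proof}

\begin{lem}\label{ident}
Assume {\bf(A1)}. If $u_d=0$ and $\dot R/R_{\theta_0}$ is constant, then $u=0$. Moreover, for $H\ge2\kappa$, the matrix $J_0=(\sigma_0^2\dot v(\theta_0),v(\theta_0))$ has full column rank, and on $\Theta\times[0,\infty[$
\[
|\theta-\theta_0|+|\sigma^2-\sigma_0^2|\le C|\sigma^2v(\theta)-\mu_0| .
\]
\end{lem}

\begin{proof}
On the unit circle, $\dot R/R_{\theta_0}=2\,\mathrm{Re}(\dot b/b-\dot a/a)$. The function $\dot b/b-\dot a/a$ is holomorphic on the closed disk and vanishes at $0$. If its real part is constant, then $a\dot b=b\dot a$, and {\bf(A1)} gives $\dot a=\dot b=0$.

Put $y=4\sin^2(\lambda/2)$. The functions $1-\cos h\lambda$, $1\le h\le H$, span the same space as $y,\dots,y^H$. So a continuous integrable function on $]0,\pi[$ that is orthogonal to them either vanishes identically or changes sign at least $H$ times.

After multiplication by positive denominators, $\sigma^2f_\theta-\sigma_0^2f_{\theta_0}$ is a combination of at most $2\kappa$ real powers of $y$. Unless it vanishes identically, it has at most $2\kappa-1$ zeros, by Descartes' rule. Hence $\sigma^2v(\theta)=\mu_0$ forces equality of the spectral densities, and of the parameters by {\bf(A1)}.

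Likewise $\dot f/f_{\theta_0}+u_0=-u_d\log y+P_1(y)/P_2(y)$, with polynomials of degree at most $p+q$. The derivative of this function in $y$ has a numerator of degree at most $2\kappa-2$. By Rolle's theorem the function has at most $2\kappa-1$ zeros, unless it vanishes identically. In the latter case $u_d=0$, and then $u=0$ and $u_0=0$. So $J_0$ has full rank. The inequality follows by compactness, since $v_1$ is bounded below on $\Theta$.
\end{proof}

\subsection{Proof of Theorem \ref{smooth}}\label{p1}

Distant blocks of innovations act on $X_0$ like small independent Gaussian variables. The gaps between the blocks cannot be neglected, and we expand their contribution, in the spirit of \cite{GH}. We use the inequality of \cite{VR}: if $U_1,\dots,U_l$ are complex variables bounded by one, which depend on successive stretches of $\epsilon$ at mutual distance at least $g$, then
\begin{equation}\label{vr}
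\Big|\E\prod_iU_i-\prod_i\E U_i\Big|\le16(l-1)\alpha_\epsilon(g).
\end{equation}

\paragraph{Step 1: blocks and gaps.}
Fix $\varepsilon\in\,]0,1[$. Let $u\to+\infty$, and let $k=k(u)\to\infty$ be an integer with $k=O(\log u)$. For constants $\Lambda>0$ and $\varepsilon'\in\,]0,1/2[$ to be chosen, put
\[
\ell=\big\lceil(uk^{d-1}/\Lambda)^{2/(1-2d)}\big\rceil,\qquad g=\lceil\varepsilon'\ell\rceil .
\]
Then $u(k\ell)^{d-1}\sqrt\ell\to\Lambda$ and $g=u^{2/(1-2d)+o(1)}$. Starting at the lag $k\ell$, place consecutive intervals $J_0,I_1,J_1,\dots,I_k,J_k$, with $|I_i|=\ell$ and $|J_i|=g$. They lie in $[k\ell,3k\ell]$. Define
\[
U_i=\exp\Big(\ii u\sum_{j\in I_i}\psi_j\epsilon_{-j}\Big),\qquad
V_i=\exp\Big(\ii u\sum_{j\in J_i}\psi_j\epsilon_{-j}\Big)-1 .
\]
Since $k\to\infty$, the relative variation of $\psi_j$ on $I_i$ tends to zero uniformly in $i$. The noise being uncorrelated, we get
\[
u\sum_{j\in I_i}\psi_j\epsilon_{-j}=\frac{\lambda_i}{\sqrt\ell}\sum_{j\in I_i}\epsilon_{-j}+o_{L^2}(1),\qquad c\Lambda\le\lambda_i\le C\Lambda .
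\]
Characteristic functions converge locally uniformly in {\bf(M)}. We can thus fix $\Lambda$ so that $\max_i|\E U_i|\le\varepsilon$ for large $u$. Since $\E|V_i|\le C\Lambda\sqrt{g/\ell}$, we can then fix $\varepsilon'$ so that $\max_i\E|V_i|\le\varepsilon$.

\paragraph{Step 2: expansion.}
Let $U_0$ and $U_{k+1}$ be the analogues of $U_i$ for the lags before $J_0$ and after $J_k$. Expanding $\prod_i(1+V_i)$ gives
\[
|\varphi_X(u)|\le\sum_{E\subset\{0,\dots,k\}}|T_E|,\qquad T_E=\E\Big[\prod_{i=0}^{k+1}U_i\prod_{i\in E}V_i\Big].
\]
If $|E|\ge k/3$, bound $|T_E|$ by $\E\prod_{i\in E}|V_i|$ and apply \eqref{vr} to the variables $|V_i|/2$.

If $|E|<k/3$, cut the product at each gap $J_i$ with $i\notin E$, and apply \eqref{vr} to the resulting groups. There are at most $k+2$ groups. At least $k-2|E|\ge k/3$ of them consist of a single $U_i$ with $1\le i\le k$.

In both cases $|T_E|\le2^{k+1}\{\varepsilon^{k/3}+16(k+1)\alpha_\epsilon(g)\}$. Hence
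\begin{equation}\label{cf}
|\varphi_X(u)|\le4^{k+1}\{\varepsilon^{k/3}+16(k+1)\alpha_\epsilon(g)\}.
\end{equation}

\paragraph{Step 3: conclusion.}
For (i), take $\varepsilon=1/125$ and let $k$ grow so slowly that $4^kk\,\alpha_\epsilon(\lfloor u\rfloor)\to0$. Since $g\ge u$ eventually, $\varphi_X(u)\to0$. Atoms are excluded by Wiener's lemma.

For (ii), put $s^*=2\beta/(1-2d)$. Take $k=\lceil\delta\log u\rceil$ and $\varepsilon=e^{-3s^*/\delta}$. Then \eqref{cf} gives $|\varphi_X(u)|\le u^{-s^*+\delta\log4+o(1)}$, and $\delta>0$ is arbitrary.

Suppose finally that $X_0\ge0$. Choose $\chi\in C_c^\infty(\R)$ with $\chi\ge1_{[0,1]}$ on $[0,\infty[$. Modify it on the negative axis so that its moments of orders $0,\dots,\lceil s\rceil$ vanish. By Fourier inversion,
\[
\PP(X_0\le x)\le\E\chi(X_0/x)=\frac1{2\pi}\int\hat\chi(u)\varphi_X(u/x)\,du\le Cx^s\int|\hat\chi(u)|\,|u|^{-s}du,
\]
and the last integral is finite. \qed

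\subsection{Proof of Theorem \ref{sharp}}\label{p2}

Choose $\omega\in\,]1/2,1-d[$ and $\beta'>\beta$ with $\beta'/(1-d-\omega)<s$. Call a sequence $(x_t)$ $A$-balanced if $|\sum_{t\in I}x_t|\le A|I|^\omega$ for every finite interval $I$. Fix $A$ so large that
\begin{equation}\label{az}
\sum_{l\ge1}2e^{-A^2l^{2\omega-1}/2}\le\frac14,\qquad
\sum_{k\ge1}q_k\le\frac14,\quad\text{where }q_k=2\cdot4^ke^{-A^22^{k(2\omega-1)}/2}.
\end{equation}
By \eqref{psi} and summation by parts, there is a constant $C_0$ such that every $(4A+2)$-balanced sequence satisfies
\begin{equation}\label{bal}
\Big|\sum_{j\ge r}\psi_jx_{t-j}\Big|\le\delta(r):=C_0r^{-(1-d-\omega)},\qquad r\ge1 .
\end{equation}
Fix an integer $r_0$ such that $\delta(r_0)\le1/4$ and $|\psi_j|<1/2$ for $j\ge r_0$.

Take a stationary renewal process on $\mathbb Z$ whose spacing $\ell$ has $\PP(\ell=j)\propto j^{-\beta'-2}$, $j\ge1$. It cuts $\mathbb Z$ into blocks. Let $S(t)$ be the first point of the block containing $t$, and call $t-S(t)$ the age of $t$. Let $(\varsigma_t)$ be iid symmetric signs, independent of the blocks.

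\paragraph{Step 1: the noise inside a block.}
In a block starting at $S$, we define $\epsilon_t^0$ recursively. Call $t$ active if $t-S$ is a positive multiple of $r_0$ and $|\sum_{i=t-l}^{t-1}\epsilon_i^0|\le Al^\omega$ for $1\le l\le t-S$. If $t$ is not active, put $\epsilon_t^0=0$. If $t$ is active, put
\begin{equation}\label{spike}
\epsilon_t^0=\varsigma_t\min_{j\ge0,\ \psi_j\ne0}\frac{1-\delta(t-S)-|P_{t,j}|}{|\psi_j|},\qquad
P_{t,j}=\sum_{i=S}^{t-1}\psi_{t+j-i}\epsilon_i^0 .
\end{equation}
By induction, $|\epsilon_t^0|\le1$ and each block is $(A+1)$-balanced. Indeed \eqref{bal} gives $|P_{t,j}|\le1/4$, so the numerators lie in $[1/2,1]$. The minimum then belongs to $]0,1]$ and is attained at some $j<r_0$. Note that nonzero terms are at least $r_0$ apart, even across blocks.

\paragraph{Step 2: deletion of blocks.}
Suppose $\epsilon^{k-1}$ is defined. Call $t$ $k$-bad if there is an interval $I$, with $|I|\le2^k$ and right endpoint in $[t-2^k,t-1]$, such that $|\sum_{i\in I}\epsilon_i^{k-1}|>A2^{k\omega}$. Obtain $\epsilon^k$ from $\epsilon^{k-1}$ by setting to zero every block whose first point is $k$-bad. Let $\epsilon=\lim_k\epsilon^k$. This process is strictly stationary and has the same law as $-\epsilon$.

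Given the renewal process, each of $\epsilon^k_t$ and $\epsilon_t$ equals $\varsigma_t$ times a function of the earlier signs with values in $[0,1]$. These sequences are thus martingale differences. By Azuma's inequality, a given time is $k$-bad with conditional probability at most $q_k$. By \eqref{az}, a time whose age is a positive multiple of $r_0$ is active and lies in an undeleted block with conditional probability at least $1/2$. In particular $\E\epsilon_0^2>0$.

We claim that $\epsilon$ is $(4A+2)$-balanced. Let $2^{k-1}<|I|\le2^k$ with $k\ge1$. The times that are $l$-bad for some $l\ge k$ form a union of intervals with at least $2^k$ points each. The other times of $I$ therefore form an interval $I'$. Blocks starting in $I\setminus I'$ are deleted, and $\epsilon=\epsilon^{k-1}$ on blocks starting in $I'$. Let $S_1\le S_2$ be the first and last starting points in $I'$, if there are any. The sum of $\epsilon$ over $[S_1,S_2[$ is at most $A2^{k\omega}\le2A|I|^\omega$ in modulus, since $S_2$ is not $k$-bad. What remains of the sum over $I$ comes from at most two incomplete blocks. The claim follows.

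\paragraph{Step 3: the marginal law.}
Put $X_t=1+\sum_{j\ge0}\psi_j\epsilon_{t-j}$. Let $\tau\le t$ be the last time with $\epsilon_\tau\ne0$ (if there is none, $X_t=1$), and let $j=t-\tau$. The block of $\tau$ is undeleted, so \eqref{bal} gives
\begin{equation}\label{near}
|X_t-1-\psi_j\epsilon_\tau-P_{\tau,j}|\le\delta(\tau-S(\tau)).
\end{equation}
Together with \eqref{spike}, this shows that $0\le X_t\le2$.

Let $r\ge r_0$. With probability at least $cr^{-\beta'}$, the time $0$ has age at least $r$, is active, and lies in an undeleted block. This event does not involve $\varsigma_0$. Let $j<r_0$ be the first index attaining the minimum in \eqref{spike}. With conditional probability at least $1/2$ we have $\psi_j\varsigma_0P_{0,j}\ge0$, and then $|X_j-1|\ge1-2\delta(r)$ by \eqref{near}. Stationarity and symmetry give $\PP(X_0\le2\delta(r))\ge cr^{-\beta'}$. This is the required lower bound.

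\paragraph{Step 4: mixing.}
An aperiodic stationary renewal process with $\E\ell^{1+\beta}<\infty$ has mixing coefficients $O(h^{-\beta})$, because the coupling time of two stationary copies has a moment of order $\beta$ \cite{Lin}.

Set to zero the blocks of $\epsilon^0$ that start before $h/2$, and apply Step 2 to the result. This gives sequences $\tilde\epsilon^k$ and $\tilde\epsilon$, which depend only on the renewal points and signs at times at least $h/2$. The past $(\epsilon_t)_{t\le0}$ depends only on those at times at most $0$. It is therefore enough to show that
\begin{equation}\label{coup}
\PP(\epsilon_t\ne\tilde\epsilon_t\text{ for some }t\ge h)=O(h^{-\beta}).
\end{equation}

For $T\ge h$, choose $k$ with $T/32<2^k\le T/16$. Put $t_k=S(T)$ and $t_{l-1}=S(t_l-2^{l+1})$ for $l=k,\dots,1$. Given the blocks, $(\epsilon_t^l)_{t\ge t_l}$ is determined by $(\epsilon_t^{l-1})_{t\ge t_{l-1}}$. So $\epsilon^k=\tilde\epsilon^k$ on $[T,\infty[$ whenever $t_0\ge T/2$.

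Since $\sum_{l\le k}2^{l+1}\le T/4$, this can fail only if one of the $k+1$ ages met above exceeds $x=T/(4k+4)$. Each of them is either the stationary age or an overshoot of the renewal process run backwards from a renewal point. It thus exceeds $x$ with probability at most $\sum_{j\ge x}\PP(\ell\ge j)\le Cx^{-\beta'}$.

Moreover $\PP(\epsilon_t\ne\epsilon_t^k)\le\sum_{l>k}q_l$ for each $t$, and the same holds for $\tilde\epsilon$. Hence $\epsilon$ and $\tilde\epsilon$ differ somewhere on $[T,2T]$ with probability at most $C(\log T)^{1+\beta'}T^{-\beta'}$. Summing over $T=2^ih$ proves \eqref{coup}.

Being mixing, $\epsilon$ is ergodic. The central limit theorem for stationary ergodic martingale differences then gives {\bf(M)}. \qed

\subsection{Proof of Proposition \ref{lse}}\label{p3}

Write $(1-z)^d=\sum_j\pi_j(d)z^j$. The LSE minimizes $O_n(d)=n^{-1}\sum_{t=1}^n\{\sum_{j<t}\pi_j(d)X_{t-j}\}^2$. We have $O_n'(d_0)=n^{-1}\sum_{s,t}w_{st}X_sX_t$, where $w_{tt}=\partial_d\sum_{j\le n-t}\pi_j^2(d_0)$. As $n-t\to\infty$, $w_{tt}$ tends to the derivative at $d_0$ of $\Gamma(1+2d)/\Gamma(1+d)^2$, which is positive.

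By \eqref{ex}, the projection of $O_n'(d_0)$ on the linear span of $Z$ is $2\delta^2n^{-1}\sum_tw_{tt}Z_t$. Hence $\|O_n'(d_0)\|_{L^2}\ge cn^{d_0-1/2}$ for large $n$. Any polynomial $U$ of degree at most four in Gaussian variables satisfies $\PP(|U|\le x\|U\|_{L^2})\le Cx^{1/4}$, with an absolute constant \cite{CW}. This applies to $O_n'(d_0)$.

The sequence $\pi(d)$ and its first two derivatives are bounded in $\ell^1$ on $[d_1,d_2]$. Young's inequality gives $\sup_d|O_n''(d)|\le Cn^{-1}\sum_tX_t^2=O_\PP(1)$. Either $\tilde d_n$ is an endpoint, or $|O_n'(d_0)|\le|\tilde d_n-d_0|\sup_d|O_n''(d)|$. The result follows. \qed

\subsection{Proof of Theorem \ref{main}}\label{p4}

We first identify the directions in which $\bar Y$ fluctuates slowly. We use standard facts on Wiener chaos from \cite{NP}. Write $Z_t=I_1(e_t)$ and $\eta_t=I_1(e_t')$, where $I_k$ is the multiple integral of order $k$. Then $I_k(e_t^{\otimes k})=\He_k(Z_t)$, where $\He_k$ is the Hermite polynomial of degree $k$.

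Put $W(x,y)=\frac12\E\{G(x,\eta_0)-G(y,\eta_1)\}^2$, so that $\E[Y_t(h)\mid Z]=W(Z_t,Z_{t-h})$. Let $\mathfrak n_r$ be the standard bivariate normal density with correlation $r$, and define
\[
\Phi_{ij}(r)=\frac{(-1)^{i+j}}{i!\,j!}\iint W\,\partial_x^i\partial_y^j\mathfrak n_r\,dx\,dy,\qquad
c_k(h)=\sum_{i+j=k}\Phi_{ij}(\rho(h)),\quad h\ge1 .
\]
Note that $|\rho(h)|<1$, because $\rho$ tends to zero. Since $\E X_0^4<\infty$, the function $W$ is square integrable under every $\mathfrak n_r$. By the Cauchy--Schwarz inequality, $\Phi_{ij}$ is holomorphic near every point of $]-1,1[$. By Stroock's formula, the kernel of order $k$ of $W(Z_t,Z_{t-h})$ is the symmetrization of
\begin{equation}\label{kern}
\sum_{i+j=k}\Phi_{ij}(\rho(h))\,e_t^{\otimes i}\otimes e_{t-h}^{\otimes j}.
\end{equation}

Let $\gamma=\sigma_0^2\gamma_{\theta_0}$. Mehler's formula gives $\Phi_{00}=\gamma(0)-\phi$, where $\phi(r)=\sum_{j\ge1}\phi_jr^j$ with $\phi_j\ge0$, and $\gamma(h)=\phi(\rho(h))$ for $h\ge1$. Since $\partial_r\mathfrak n_r=\partial_x\partial_y\mathfrak n_r$, we also have
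\begin{equation}\label{price}
\Phi_{jj}=-\phi^{(j)}/j!^2,\qquad j\ge1 .
\end{equation}
By Lemma \ref{cov}, $\phi$ is not identically zero. Let $m$ be the first index with $\phi_m>0$, and put
\[
D=(1-2d)/m,\qquad K=\lfloor1/D\rfloor .
\]
Inverting $\phi^{1/m}$ near zero, we find that for large $h$ the number $\rho(h)$ is a convergent power series in $\gamma(h)^{1/m}$, with no constant term and a positive linear term. By Lemma \ref{cov},
\begin{equation}\label{rho}
\rho(h)\sim ch^{-D},\qquad |\rho(h+1)-\rho(h)|\le Ch^{-1-D}.
\end{equation}

Let $c_k=(c_k(h))_{h\le H}$, so that $c_0=\mu_0$. The space of slow directions is $\cC=\mathrm{span}(c_1,\dots,c_K)\subset\R^H$. We say that $H$ is \emph{good} if
\[
\dot v(\theta_0)u\in\cC+\R\,v(\theta_0)\quad\Longrightarrow\quad u=0 .
\]

\begin{lem}\label{good}
There is a good $H\ge2\kappa$.
\end{lem}

The proof uses two classical facts on Borel summation \cite[Chapters 5 and 6]{Bal}, \cite[Chapter 5]{MS}. A formal series in $1/z$ is $1$-summable in a direction if it is the Gevrey-$1$ asymptotic expansion of a holomorphic function on a sector at infinity, of opening greater than $\pi$, bisected by that direction. This function is unique and is called the sum.
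\begin{itemize}
\item[(S1)] Summation in a fixed direction preserves sums and products. It commutes with the substitution of a series without constant term into a convergent power series.
\item[(S2)] Suppose that $t^{2d}B(t)$ is holomorphic at $0$, and that $B$ extends with at most exponential growth to a sector around a ray $\Delta$. Then the asymptotic series of $z^{1-2d}\int_\Delta e^{-zt}B(t)\,dt$ is $1$-summable in the direction conjugate to $\Delta$, and this function is its sum.
\end{itemize}

\begin{proof}
Rescaling $X$, we may take $\sigma_0=1$. Suppose that no $H\ge2\kappa$ is good.

\emph{Step 1: an identity between formal series.} The solution spaces of $\dot v(\theta_0)u=\sum_{k=0}^Kw_kc_k$ in the unknowns $(u,w_0,\dots,w_K)$ decrease with $H$, so they are eventually constant. There is thus a solution with $u\ne0$ that is valid at all lags:
\[
\dot\gamma(0)-\dot\gamma(h)=\sum_{k=0}^Kw_kc_k(h),\qquad h\ge1 .
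\]
The right side is an analytic function of $\rho(h)$. Hence, for large $h$,
\[
\dot\gamma(h)=\sum_{j\ge0}\lambda_j\gamma(h)^{j/m},
\]
where $\sum_j\lambda_jx^j$ has a positive radius of convergence. Such a sum is either zero or equivalent to a multiple of a power of $h$. Lemma \ref{cov} therefore forces $u_d=0$, and then $\lambda_j=0$ for $j<m$.

Put $\gamma^*=\dot\gamma-\lambda_m\gamma$ and $B=B_{\theta_0}$. Let $B^*$ be obtained from $B$ on replacing $R_{\theta_0}$ by $\dot R-\lambda_mR_{\theta_0}$. Then \eqref{lap} holds for the pair $(\gamma^*,B^*)$, and $B^*\not\equiv0$ by Lemma \ref{ident}. By Watson's lemma, $h^{1-2d}\gamma(h)$ and $h^{1-2d}\gamma^*(h)$ have asymptotic series $g$ and $g^*$ in integer powers of $1/h$. The constant term of $g$ is positive, and $g^*\ne0$. Uniqueness of asymptotic expansions gives the formal identity
\[
g^*=\sum_{j>m}\lambda_jh^{-(j-m)D}g^{j/m}.
\]
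Keep only the integer powers of $h$. They come from the indices $j$ for which $(j-m)D$ is an integer. Since $g^*\ne0$, the number $D$ is rational, say $D=k_1/k_2$ in lowest terms, and
\begin{equation}\label{formal}
g^*/g=\Xi\big(h^{-k_1}g^{k_2/m}\big),\qquad \Xi(x)=\sum_{l\ge1}\lambda_{m+lk_2}x^l\not\equiv0 .
\end{equation}

\emph{Step 2: two sums of the same series.} The poles of $B$ and $B^*$ lie on finitely many vertical progressions of step $2\pi\ii$. None is on the imaginary axis, where $\cosh t\in[-1,1]$. Continue $B$ and $B^*$ meromorphically to the upper half-plane slit along $[2\pi\ii,\ii\infty[$. Choose a small $\varepsilon>0$ such that the rays $\Delta_\pm=\{\arg t=\pi/2\mp\varepsilon\}$ contain no pole, and no pole lies between them in $\{\mathrm{Im}\,t\le3\pi\}$. For $z=-\ii y$ with $y\to+\infty$, put
\[
\gamma_\pm=\int_{\Delta_\pm}e^{-zt}B(t)\,dt,\qquad \gamma_\pm^*=\int_{\Delta_\pm}e^{-zt}B^*(t)\,dt .
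\]
By (S1), (S2) and \eqref{formal},
\begin{equation}\label{sums}
\gamma_\pm^*/\gamma_\pm=\Xi(x_\pm),\qquad x_\pm=z^{-k_1}(z^{1-2d}\gamma_\pm)^{k_2/m}\longrightarrow0 .
\end{equation}

We have $|e^{-zt}|=e^{-y\,\mathrm{Im}\,t}$. Up to $O(e^{-3\pi y})$, each ray can therefore be replaced by the segment $[0,3\pi\ii]$, approached from its own side. The function $\cosh t$ has period $2\pi\ii$, and $2\sinh(t/2)=e^{t/2}(1-e^{-t})=-e^{-t/2}(1-e^t)$. So for $t\in\,]0,\pi\ii]$, the values of $B$ at $2\pi\ii+t$ from the right and from the left are $e^{-2\pi\ii d}B(t)$ and $e^{2\pi\ii d}B(t)$. The same holds for $B^*$. With $\varkappa=2\ii\sin(2\pi d)\ne0$, we obtain
\[
\gamma_-=(1+\varkappa e^{-2\pi y})\gamma_++O(e^{-3\pi y}),\qquad
\gamma_-^*=(1+\varkappa e^{-2\pi y})\gamma_+^*+O(e^{-3\pi y}).
\]
Both $\gamma_+$ and $\gamma_+^*$ are equivalent to nonzero multiples of powers of $y$. The first relation in \eqref{sums} thus gives $\Xi(x_-)/\Xi(x_+)=1+o(e^{-2\pi y})$.

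On the other hand, $x_-/x_+=1+\{k_2/m+o(1)\}\varkappa e^{-2\pi y}$. If $l\ge1$ is the order of the zero of $\Xi$ at the origin, it follows that
\[
\Xi(x_-)/\Xi(x_+)=1+\{lk_2/m+o(1)\}\varkappa e^{-2\pi y}.
\]
This is a contradiction.
\end{proof}

Now fix any $H\ge2\kappa$. Let $s_k^2$ be the variance of $\sum_{t=1}^N\He_k(Z_t)$. By \eqref{rho}, $s_k^2\sim cN^{2-kD}$ if $kD<1$, and $s_k^2\sim cN\log N$ if $kD=1$. Define
\[
U_t=Y_t-\mu_0-\sum_{k=1}^Kc_k\He_k(Z_t),\qquad
F_i=\frac1{\sqrt N}\sum_{t\in\mathcal I_i}U_t,\qquad
\zeta_{i,k}=\frac1{s_k}\sum_{t\in\mathcal I_i}\He_k(Z_t).
\]
By the theorem of Dobrushin and Major \cite{DM}, in the joint form given in \cite{BT13}, the $\zeta_{i,k}$ with $kD<1$ converge jointly in law to
\begin{equation}\label{herm}
\zeta_{i,k}^\infty=C_k\,I_k\Big(\int_{i-1}^i\prod_{j=1}^k(s-x_j)_+^{-(1+D)/2}\,ds\Big),\qquad C_k>0,
\end{equation}
where all the integrals are taken with respect to one white noise on $\R$.

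\begin{lem}\label{clt}
The family $(F_i,\zeta_{i,k})_{i\le M,k\le K}$ converges in law. The limits $F_i^\infty$ are iid $\mathcal N(0,\Sigma)$ and independent of the $\zeta_{i,k}^\infty$. If $KD=1$, the $\zeta_{i,K}^\infty$ are iid $\mathcal N(0,1)$ and independent of all the other limits.
\end{lem}

\begin{proof}
The process $U$ has components of low order, so the Breuer--Major theorem does not apply directly. We use the method of contractions \cite{NP,NR}.

\emph{Step 1: covariances.} Put $\varrho(h)=(1+|h|)^{-D}$. Call the vectors $e_{t-h}-e_t$ and $e'_{t-h}$, $0\le h\le H$, the short vectors at time $t$. By \eqref{rho}, the inner product of one of them with $e_s$, or with a short vector at time $s$, is $O((1+|t-s|)^{-1-D})$. This bound is summable.

Each kernel of a coordinate of $U_t$ is a finite combination of tensor products of $e_t$ and of short vectors, with coefficients that do not depend on $t$. For $k\le K$, formula \eqref{kern} shows that the term $e_t^{\otimes k}$ has been subtracted. Every product then contains a short factor, and these components have summable covariances.

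The maximal correlation between the linear spaces underlying $Y_0$ and $Y_h$ is at most $C\varrho(h)$. For $k'\ge K$, the part of $U_t$ of order greater than $k'$ therefore has covariances bounded by $C\varrho(h)^{K+1}$ times its squared norm, with $C$ independent of $k'$. Since $(K+1)D>1$, the covariance matrix of $(F_i)_{i\le M}$ tends to a block diagonal matrix with equal blocks $\Sigma$. The same bound allows us to truncate $U_t$ to finitely many chaoses.

If $KD=1$, the covariances of $\zeta_{i,K}$ with the $F_j$, and with $\zeta_{j,K}$ for $j\ne i$, are $O((\log N)^{-1/2})$.

\emph{Step 2: contractions.} Let $f$ be the kernel of order $k$ of a coordinate of $F_i$, or the kernel of $\zeta_{i,K}$ when $KD=1$. We claim that $\|f\otimes_rf\|\to0$ for $1\le r<k$. Its square is a normalized sum over four times placed on a cycle. The four sides carry $r$, $k-r$, $r$ and $k-r$ inner products. By the inequality $x^ry^{k-r}\le x^k+y^k$, the unnormalized sum is at most
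\[
CN\sum_{|h|<N}\varrho(h)^k\sum_{|h|<N}\varrho(h)^r\sum_{|h|<N}\varrho(h)^{k-r}.
\]
This is $o(N^2)$ if $kD>1$, and $O(N^2\log N)=o(s_K^4)$ if $kD=1$.

There remain the kernels of $F_i$ with $k\le K$. Each of the four vertices has a short factor, so it touches a summable side. Two opposite sides are therefore summable. The sum is then at most $CN\sum_{|h|<N}\varrho(h)=o(N^2)$. This proves the claim.

For any symmetric kernel $g$ of order at least $r$, we have $\|f\otimes_rg\|^2\le\|f\otimes_{k-r}f\|\,\|g\|^2$. So $f\otimes_rg\to0$ when $r<k$ and $g$ is bounded.

Let now $g$ be the kernel of $\zeta_{j,l}$ with $lD<1$, and let $r=k\le l$. Then $f$ has short factors, and
\[
f\otimes_kg=N^{-1/2}s_l^{-1}\sum_{t\in\mathcal I_j}w_te_t^{\otimes(l-k)}
\]
with bounded $w_t$. The squared norm is $O(N^{-1}s_l^{-2}N^{2-(l-k)D})=O(N^{kD-1})$, which tends to zero.

\emph{Step 3: conclusion.} Let $F=\sum_kF^{(k)}$ be a linear combination of the variables whose kernels were called $f$, split by order. Let $V$ be a linear combination of the $\zeta_{j,l}$ with $lD<1$. Write $\nabla$ for the Malliavin derivative and put $\Lambda=\sum_kk^{-1}\nabla F^{(k)}$. By Step 2 and the product formula, $\langle\nabla F,\Lambda\rangle-\E F^2$ and $\langle\nabla V,\Lambda\rangle$ tend to zero in $L^2$. Integration by parts gives, uniformly in $x\in[0,1]$,
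\[
\frac{d}{dx}\E e^{\ii xF+\ii V}=-\E\big[e^{\ii xF+\ii V}\langle x\nabla F+\nabla V,\Lambda\rangle\big]
=-x\,\E F^2\,\E e^{\ii xF+\ii V}+o(1).
\]
Hence $\E e^{\ii F+\ii V}-e^{-\E F^2/2}\,\E e^{\ii V}\to0$. Together with Step 1 and \eqref{herm}, this proves the lemma.
\end{proof}

\begin{lem}\label{nondeg}
The matrix $\Sigma$ is positive definite. If $\mathcal K\subset\{1,\dots,K\}$ and $|\mathcal K|<M$, then the vectors $(1,\dots,1)$ and $(\zeta_{i,k}^\infty)_{i\le M}$, $k\in\mathcal K$, are almost surely linearly independent.
\end{lem}

\begin{proof}
By \eqref{rho}, $\rho$ has summable increments and tends to zero. So $Z$ has a spectral density $f_Z$, continuous away from $0$ and positive on some nonempty symmetric open set.

Let $w\in\R^H$ have $w_h\ne0$. Since $\phi$ is analytic and not constant, $\phi^{(j)}(\rho(h))\ne0$ for some $j\ge1$. Consider the projection of $w'U_t$ on the chaos of order $2j$ of $Z$ alone. It is orthogonal to the rest of $w'U$ at all times. Write its symmetric kernel as $\sum_{\mathbf h}p_{\mathbf h}\,e_{t-h_1}\otimes\dots\otimes e_{t-h_{2j}}$. Its spectral measure is the image, under $\lambda\mapsto\sum_i\lambda_i$ modulo $2\pi$, of
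\[
(2j)!\,|P(\lambda)|^2\prod_if_Z(\lambda_i)\,d\lambda,\qquad P(\lambda)=\sum_{\mathbf h}p_{\mathbf h}e^{-\ii\mathbf h\cdot\lambda}.
\]
By \eqref{kern} and \eqref{price}, $p_{\mathbf h}\ne0$ for $\mathbf h=(h,\dots,h,0,\dots,0)$ with $j$ entries of each kind. Every index that occurs is a nonnegative multiple of a vector of zeros and ones. So no other index differs from this one by a constant vector, and $P$ does not vanish identically on the torus $\{\sum_i\lambda_i=0\}$.

The product $\prod_if_Z(\lambda_i)$ is continuous and positive near some point $(x,-x,\dots,x,-x)$ of this torus. By analyticity, $P$ is nonzero at a nearby point of the torus. The spectral density of the projection is thus bounded below near zero, and $w'\Sigma w>0$.

For the second assertion, suppose first that $kD<1$ for all $k\in\mathcal K$, and that $\mathcal K\neq\emptyset$. Consider the determinant formed by the first $|\mathcal K|+1$ coordinates of the vectors. It belongs to the sum of the chaoses of order at most $k^*=\sum_{k\in\mathcal K}k$. By \eqref{herm}, the inner product of its kernel of order $k^*$ with $1_{[0,M]}^{\otimes k^*}$ is a positive multiple of
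\[
\det\Big(\int_{i-1}^is^{k(1-D)/2}\,ds\Big)_{i\le|\mathcal K|+1,\ k\in\{0\}\cup\mathcal K}.
\]
This is an integral of generalized Vandermonde determinants, hence positive. A nonconstant element of a finite sum of chaoses has a density \cite[Theorem 2.10.1]{NP}. So our determinant is almost surely nonzero.

If $KD=1$ and $K\in\mathcal K$, the additional vector is an independent standard Gaussian vector. It almost surely avoids the proper subspace spanned by the others.
\end{proof}

\paragraph{End of the proof of Theorem \ref{main}.}
We study each fixed $H\ge2\kappa$, and then the rule \eqref{rule}.

\paragraph{Step 1: normalization and a preliminary rate.}
Let $\mathcal K$ be the set of $k\in\{1,\dots,K\}$ such that $c_k\notin\mathrm{span}(c_1,\dots,c_{k-1})$. Then $(c_k)_{k\in\mathcal K}$ is a basis of $\cC$. Let $\Pi$ be the orthogonal projection on $\cC^\perp$. Define a deterministic matrix $A_n$ by
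\[
A_nx=\sqrt N\,x\quad(x\in\cC^\perp),\qquad A_nc_k=(N/s_k)\,c_k\quad(k\in\mathcal K).
\]
Then
\begin{equation}\label{An}
N^{-1/2}A_n\to\Pi,\qquad A_n^{-1}=O(n^{-D/2}),\qquad A_nx=O\big(\sqrt{n/\log n}\big)\ \text{ for }x\in\cC .
\end{equation}
We have $\bar Y_i-\mu_0=N^{-1/2}F_i+\sum_{k\le K}(s_k/N)\zeta_{i,k}c_k$. If $k\notin\mathcal K$, then $c_k$ is a combination of the $c_l$ with $l\in\mathcal K$ and $l<k$, for which $s_k/s_l\to0$. Lemma \ref{clt} therefore gives, jointly in $i$,
\[
A_n(\bar Y_i-\mu_0)\xrightarrow{\text{in law}}\xi_i:=\Pi F_i^\infty+\sum_{k\in\mathcal K}\zeta_{i,k}^\infty c_k .
\]
Hence $A_nSA_n'$ converges in law to $S_\xi=\sum_i(\xi_i-\bar\xi)(\xi_i-\bar\xi)'$.

The matrix $S_\xi$ is almost surely invertible. Indeed, in a basis adapted to $\cC\oplus\cC^\perp$, the matrix with rows $(1,\xi_i')$ consists of the linearly independent columns of Lemma \ref{nondeg} and of nondegenerate Gaussian columns independent of them. As $M\ge H+1$, it has rank $H+1$.

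The criterion \eqref{crit} is unchanged when $\bar Y_i$ and $v$ are multiplied by $A_n$. So $\hat Q\le Q(\theta_0,\sigma_0^2)=O_\PP(1)$, and
\begin{equation}\label{tight}
A_n\{\hat\sigma_H^2v(\hat\theta_H)-\mu_0\}=O_\PP(1).
\end{equation}
By \eqref{An} and Lemma \ref{ident},
\begin{equation}\label{prel}
|\hat\theta_H-\theta_0|+|\hat\sigma_H^2-\sigma_0^2|=O_\PP(n^{-D/2}).
\end{equation}

\paragraph{Step 2: a value of $H$ that is not good is rejected.}
In this case there is $\tilde u=(u',u_0)'$ with $|u|=1$ and $J_0\tilde u\in\cC$. By \eqref{An} and \eqref{prel}, $A_n\hat J\tilde u=O_\PP(\sqrt{n/\log n})$. Thus $\tilde u'\hat J'S^{-1}\hat J\tilde u=O_\PP(n/\log n)$. Whenever $\hat V_H$ exists, the Cauchy--Schwarz inequality gives
\[
1\le M\nu\,(u'\hat V_Hu)\,(\tilde u'\hat J'S^{-1}\hat J\tilde u).
\]
The probability that \eqref{rule} holds therefore tends to zero.

\paragraph{Step 3: linearization at a good $H$.}
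The scale $\sigma_0^2$ may be estimated slowly, so it needs its own normalization. Put $\tau_n=|A_nv(\theta_0)|$, which tends to infinity. The vector $A_nv(\theta_0)/\tau_n$ tends to a unit vector $v_\infty$. If $v(\theta_0)\notin\cC$, then $v_\infty$ is proportional to $\Pi v(\theta_0)$. Otherwise $v_\infty\in\cC$. In both cases, since $H$ is good, the matrix
\[
J=\big(\sigma_0^2\,\Pi\dot v(\theta_0),\ v_\infty\big)
\]
has full column rank. Introduce the local parameter
\[
z=\big(\sqrt N(\sigma^2/\sigma_0^2)(\theta-\theta_0)',\ \tau_n(\sigma^2-\sigma_0^2)\big)'.
\]
As $n\to\infty$ and $\theta\to\theta_0$,
\[
A_n\{\sigma^2v(\theta)-\mu_0\}=\sigma^2A_n\{v(\theta)-v(\theta_0)\}+(\sigma^2-\sigma_0^2)A_nv(\theta_0)=Jz+o(|z|).
\]
By \eqref{tight} and \eqref{prel}, the value $\hat z$ at the estimator is $O_\PP(1)$. In particular $\hat\theta_H-\theta_0=O_\PP(n^{-1/2})$. It follows that $A_n\{v(\hat\theta_H)-v(\theta_0)\}=O_\PP(1)$, and so
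\[
A_n\hat J\,\mathrm{diag}(N^{-1/2},\dots,N^{-1/2},\tau_n^{-1})\xrightarrow{\ \PP\ }J .
\]

Every bounded set of values of $z$ is attained for large $n$, because $\theta_0$ is interior. On such sets, $Q$ converges in law, uniformly, to the strictly convex function $M(\bar\xi-Jz)'S_\xi^{-1}(\bar\xi-Jz)$. Let $z^\infty$ be its minimizer and $Q^\infty$ its minimum. We conclude that $(\sqrt N(\hat\theta_H-\theta_0),N\hat V_H)$ converges in law to the first $\kappa$ coordinates of $z^\infty$, together with the upper left block of
\[
\frac{1+Q^\infty}{M\nu}(J'S_\xi^{-1}J)^{-1}.
\]

\paragraph{Step 4: the limit is a Gaussian regression.}
Put $y_i=(J'J)^{-1}J'\xi_i$. Let $x_i\in\R^{H-\kappa-1}$ be the coordinates of $\xi_i$ along an orthonormal basis of the orthogonal complement of the range of $J$. Write $S_{xx}$, $S_{xy}$, $S_{yx}$, $S_{yy}$ for the centered sums of squares and products. Block inversion gives
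\[
z^\infty=\bar y-S_{yx}S_{xx}^{-1}\bar x,\qquad Q^\infty=M\bar x'S_{xx}^{-1}\bar x,\qquad
(J'S_\xi^{-1}J)^{-1}=S_{yy}-S_{yx}S_{xx}^{-1}S_{xy}.
\]
Thus $z^\infty$ is the intercept in the regression of $y_i$ on $(1,x_i)$, and the last matrix is the residual sum of squares.

Each column of $J$ lies in $\cC$ or in $\cC^\perp$. We can therefore choose the basis so that each coordinate of $x_i$ is a linear function either of $\Pi F_i^\infty$ or of the $\zeta_{i,k}^\infty$. The vector $y_i^\circ$ of the first $\kappa$ coordinates of $y_i$ is a linear function of $\Pi F_i^\infty$ alone. This is clear if $v_\infty\in\cC^\perp$, and if $v_\infty\in\cC$ it holds because $J'J$ is block diagonal.

By Lemmas \ref{clt} and \ref{nondeg}, given $x_1,\dots,x_M$, the $y_i^\circ$ are independent and Gaussian. Their means are given by one linear map applied to the $x_i$, with no intercept, and they share a fixed covariance matrix $\Omega>0$. The classical theory of the normal linear model now applies conditionally. The estimated intercept has law $\mathcal N(0,M^{-1}(1+Q^\infty)\Omega)$. The residual sum of squares is independent of it, and has the Wishart law with scale $\Omega$ and $M-1-(H-\kappa-1)=\nu$ degrees of freedom. The Student and Hotelling ratios thus have the laws stated in the theorem, conditionally and hence unconditionally.

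Finally, let $H_0$ be the smallest good integer that is at least $2\kappa$, which exists by Lemma \ref{good}. The finitely many smaller values are rejected by Step 2. By Step 3, $n\hat V_{H_0}=O_\PP(1)$, so $H_0$ satisfies \eqref{rule} with probability tending to one. Hence $\PP(\hat H=H_0)\to1$, and the theorem follows from Steps 3 and 4. \qed

\end{document}
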